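\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=30mm]{geometry}
\usepackage[round]{natbib}
\usepackage{setspace}
\theoremstyle{definition}
\newtheorem{Assumption}{Assumption}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}
\newtheorem*{Def}{Definition}
\newtheorem*{Fact}{Fact}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}

\title{Triple Instrumented Difference-in-Differences without Common Acceleration:\\ The Exact Minimax Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\onehalfspacing
\maketitle

\begin{abstract}
The triple Wald-DID estimand recovers the local average treatment effect on the treated when state-group, state-time and group-time confounders cancel in a triple difference. We let these confounders enter the treatment and the outcome through unknown bounded functions, and replace cancellation with an overlap condition. We impose no smoothness, rank or dimension condition, and the confounders may be dependent. With $N$ states, groups and periods on each side of the design, a corrected triple Wald-DID estimand has error $O(N^{-1/2})$, uniformly over the unknown functions. A matching lower bound shows that this is the exact minimax rate. The correction has no tuning parameter, and the same rate holds for cohort specific effects under a staggered instrument.
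\end{abstract}

\newpage
\section{Introduction}\label{sec1}

Triple instrumented difference-in-differences (triple DID-IV) uses as an instrument a policy that reaches only some groups, in some states, after some date. \citet{M25} shows that the ratio of the triple differences (DDD) of the outcome and the treatment, called the triple Wald-DID estimand, equals the local average treatment effect on the treated (LATET). Besides the usual IV conditions, his theorem needs two common acceleration assumptions: without the policy, both triple differences would be zero.

These assumptions are justified when confounders at the state-group, state-time and group-time levels enter additively. They can fail when the confounders interact. Consider \citet{DGS17}, who instrument pollution with a program that operated in certain states in summer. A state's usual seasonal climate, its economic conditions in a given year, and the severity of that season nationwide may well reinforce one another. Such an interaction can reverse the sign of the triple Wald-DID estimand while leaving pre-trends flat (Remark \ref{rem:sign}).

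In this paper, we determine how precisely the LATET can be learned when the form of the interaction is unknown. We keep the three additive effects and add an arbitrary bounded function of three unobserved confounders, one for each pair of indices. The confounders may be infinite dimensional, dependent, and differently distributed where the policy applies, provided that their distributions overlap.

Suppose that there are $N$ exposed and $N$ unexposed states, and likewise for groups and periods. We first construct a corrected triple Wald-DID estimand whose error is $O(N^{-1/2})$. The constant does not depend on the unknown function, which may be discontinuous and may change with $N$. We then show that no estimator attains a better rate, even when the confounders are binary and the function is known up to its sign. The class of all bounded functions is therefore no harder, in rate, than a class with two members. We extend the bound to staggered instruments. We also give a version of the estimand that, under additivity, coincides with the uncorrected one except on an event of exponentially small probability.

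These results have a cost. The theorem of \citet{M25} restricts only eight means and needs only two periods. Our assumptions concern individual cells, and our bound is useful only with many states, groups and periods. The lower bound shows that the error cannot vanish in our model unless $N$ grows.

This paper belongs to the DID-IV literature \citep{dC10,HHL17,M24,M25}. Recent work adds covariates and doubly robust estimation to DID-IV \citep{CSX25,RP26} and to triple differences \citep{OS25,H26}, while maintaining conditional versions of parallel trends or of the assumption of \citet{OM22}. \citet{AK24} give a nonlinear triple difference in the style of changes-in-changes, which rests on monotonicity in an unobservable. The closest work in spirit is \citet{AI25}, who establish consistency in a nonparametric two-way factor model under smoothness, a rank condition and latent overlap; see also \citet{DHZ25} and \citet{I26}. If a state-group pair is regarded as the unit in a two-way factor model, two of our confounders vary with both the unit and the period, which that model excludes. \citet{F22} treats multidimensional panels with multiplicative factors. Pair-level latent variables like ours appear in the representation of exchangeable arrays \citep{K05}.

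Our proofs borrow several tools. Balancing along more than one index is the idea behind synthetic DID \citep{SDID}. Our norm is a version of the cut norm \citep{FK99} and of the discrepancy in \citet{BNS92}. Producing bounded weights by a minimax argument follows proofs of the dense model theorem \citep{RTTV08,G10}, and symmetrization for cut norms appears in \citet{RV07}. The lower bound uses the information percolation method of \citet{PW20}. The steps specific to our problem are a system of nine weight matrices that balances any two competing models at once (Lemma \ref{lem:two}), and the counting argument in the proof of Theorem \ref{thm:lower}.

Section \ref{sec2} presents the model and the two bounds. Section \ref{sec3} treats staggered instruments. Section \ref{sec4} constructs the correction and discusses inference, and Section \ref{sec5} closes the paper. The Appendix contains the proofs.

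\section{Nonadditive triple DID-IV design}\label{sec2}

\subsection{Set up}

States are unexposed ($\cS_0$) or exposed ($\cS_1$). Groups are ineligible ($\cG_0$) or eligible ($\cG_1$). Periods fall before ($\cT_0$) or after ($\cT_1$) the start of the policy. Each of these six sets has $N$ members; Remark \ref{rem:unequal} covers unequal sizes. We call a triple $(s,g,t)$ a cell.

Unit $i$ belongs to state $S_i$ and group $G_i$, and all state-group pairs have the same population. Let $C_i=\one\{S_i\in\cS_1\}$ and $A_i=\one\{G_i\in\cG_1\}$. We write $Z_{i,t}$ for the instrument, $D_{i,t}\in\{0,1\}$ for the treatment and $Y_{i,t}$ for the outcome.

\begin{Assumption}[Triple DID-IV design]\label{as:design}
$Z_{i,t}=C_iA_i\one\{t\in\cT_1\}$.
\end{Assumption}

Let $Y_{i,t}(d,z)$ be the potential outcome under the treatment path $d$ and the instrument path $z$.

\begin{Assumption}[No carryover, exclusion and bounded outcome]\label{as:excl}
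For all $d$ and $z$, $Y_{i,t}(d,z)=Y_{i,t}(d_t)\in[0,1]$.
\end{Assumption}

Let $D^{*}_{i,t}$ be the potential treatment if unit $i$ is exposed throughout $\cT_1$, and $D^{\infty}_{i,t}$ the one if it is never exposed. The unexposed outcome is $Y^{\infty}_{i,t}=Y_{i,t}(D^{\infty}_{i,t})$. For $W\in\{D,Y\}$, define the cell means
\[
\bar W_{sgt}=E[W_{i,t}\mid S_i=s,G_i=g],\qquad \bar W^{\infty}_{sgt}=E[W^{\infty}_{i,t}\mid S_i=s,G_i=g].
\]
We observe $\bar D$ and $\bar Y$. Here $E$ and $Pr$ average over units, which may be a whole population or the units in a sample. The cell means are themselves random. We use $\EE$ and $\PP$ for this randomness, holding the design fixed.

We number the members of each of the six sets from $1$ to $N$. An array $V$ over cells then splits into eight $N\times N\times N$ blocks $V^{jkl}$, one for each $\cS_j\times\cG_k\times\cT_l$. Only block $111$ is exposed. In the same way, an array over state-group, state-time or group-time pairs splits into four $N\times N$ blocks, labelled $00,01,10,11$. The triple difference of $V$ is
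\[
DDD(V)=\sum_{j,k,l\in\{0,1\}}(-1)^{3-j-k-l}\,\frac1{N^3}\sum_{s,g,t}V^{jkl}_{sgt}.
\]

\subsection{The target parameter}

The compliers in period $t$ are $CM_t=\{D^*_{i,t}>D^\infty_{i,t}\}$. Their average share among exposed units is $\pi=N^{-1}\sum_{t\in\cT_1}Pr(CM_t\mid C_i=A_i=1)$.

\begin{Def}
The local average treatment effect on the treated is
\[
LATET=\frac1{\pi N}\sum_{t\in\cT_1}E\big[(Y_{i,t}(1)-Y_{i,t}(0))\one\{CM_t\}\mid C_i=A_i=1\big].
\]
\end{Def}

This is the parameter of \citet{M25}, pooled over the periods in $\cT_1$. It lies in $[-1,1]$. Section \ref{sec3} considers effects in single periods.

\subsection{The identifying assumptions and the minimax rate}

For real $r$ and $d$, let $[r/d]$ be the point of $[-1,1]$ nearest to $r/d$, with $[r/0]=0$. The triple Wald-DID estimand, truncated in this way, is $w_{DID}=[DDD(\bar Y)/DDD(\bar D)]$. We study the corrected estimand
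\[
w^{*}=\left[\frac{DDD(\bar Y)-DDD(\hat f^{Y})}{DDD(\bar D)-DDD(\hat f^{D})}\right].
\]
The array $\hat f^W$ is defined in Section \ref{sec4}. It is a fixed function of the seven unexposed blocks of $\bar W$.

We retain the following three conditions from \citet{M25}.

\begin{Assumption}[Monotonicity]\label{as:mono}
$D^*_{i,t}\ge D^\infty_{i,t}$ for $t\in\cT_1$.
\end{Assumption}

\begin{Assumption}[No anticipation]\label{as:antic}
$D^*_{i,t}=D^\infty_{i,t}$ for $t\in\cT_0$.
\end{Assumption}

\begin{Assumption}[Relevance]\label{as:rel}
$\pi>0$.
\end{Assumption}

We state relevance in terms of $\pi$ because $DDD(\bar D)$ no longer measures the share of compliers. The next two assumptions take the place of common acceleration. Fix constants $B\ge1$ and $\kappa>1$, which the researcher need not know.

\begin{Assumption}[Nonadditive trends in the treatment and the outcome]\label{as:model}
There are unobserved confounders $\alpha_{sg},\beta_{st},\gamma_{gt}$, with values in standard Borel spaces, such that for $W\in\{D,Y\}$,
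\begin{equation}\label{eq:model}
\bar W^\infty_{sgt}=a^W_{sg}+b^W_{st}+c^W_{gt}+\Phi^W(\alpha_{sg},\beta_{st},\gamma_{gt})+\varepsilon^W_{sgt}.
\end{equation}
The function $\Phi^W$ is measurable, and each of the five terms is at most $B$ in absolute value. Given all the confounders, the vectors $(\varepsilon^W_{sgt})_t$ are independent across pairs $(s,g)$, with mean zero and covariance matrices whose eigenvalues are at most $B^2$.
\end{Assumption}

Apart from boundedness, the additive effects are unrestricted. The errors may be weakly correlated over time. An array satisfies common acceleration for every choice of two states, two groups and two periods exactly when it has the form $a_{sg}+b_{st}+c_{gt}$. Thus $\Phi^W=0$ is the usual justification for the triple Wald-DID estimand, and $\Phi^W$ describes the departure from it.

\begin{Assumption}[Latent overlap]\label{as:overlap}
There are probability measures $\nu_\alpha,\nu_\beta,\nu_\gamma$ with the following property. Given all the other confounders, each $\alpha_{sg}$ has a density with respect to $\nu_\alpha$ that lies in $[1/\kappa,\kappa]$. The same holds for each $\beta_{st}$ with $\nu_\beta$, and for each $\gamma_{gt}$ with $\nu_\gamma$.
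\end{Assumption}

The densities may differ from pair to pair, so the policy may be targeted on the confounders. For example, let $\beta_{st}$ equal $m_{st}$ plus independent standard Laplace noise, with $|m_{st}|\le\log\kappa$, and similarly for $\alpha$ and $\gamma$. The shifts $m_{st}$ may contain trends, factors and the exposure indicator itself. Some overlap is necessary, since otherwise $\Phi^Y$ could reproduce a multiple of the instrument.

The following theorem is our main result.

\begin{Theorem}\label{thm:upper}
Under Assumptions \ref{as:design}--\ref{as:overlap}, for every $N\ge 1$,
\[
\EE\big[\pi\,|w^*-LATET|\big]\le \frac{K}{\sqrt N},
\]
where $K$ depends only on $B$ and $\kappa$.
\end{Theorem}
\begin{proof}
See Appendix.
\end{proof}

When $\pi$ is bounded away from zero, $w^*$ is therefore consistent at rate $N^{-1/2}$, uniformly over $\Phi^D$, $\Phi^Y$ and the law of the confounders. The next theorem shows that the rate is exact.

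\begin{Theorem}\label{thm:lower}
There is $K'>0$, depending only on $\kappa$, such that for every $N\ge1$ and every estimator $\tilde w$ based on the unit-level data,
\[
\sup\ \EE|\tilde w-LATET|\ge\frac{K'}{\sqrt N}.
\]
The supremum is over the models that satisfy Assumptions \ref{as:design}--\ref{as:overlap} with $\pi=1$. It may be restricted to two models with independent binary confounders that differ only in the sign of $\Phi^Y$.
\end{Theorem}
\begin{proof}
See Appendix.
\end{proof}

\begin{Remark}\label{rem:sign}
The correction cannot be omitted. Put $\eta=1-1/\kappa$. Let the confounders be independent signs, with mean $\eta$ in their blocks $11$ and mean zero elsewhere. Let $D_{i,t}=Z_{i,t}$, $Y_{i,t}(0)=1/2+\alpha_{sg}\beta_{st}\gamma_{gt}/4$ and $Y_{i,t}(1)=Y_{i,t}(0)-\eta^3/8$. Every unexposed cell has expected outcome $1/2$, so pre-trends are flat. Yet $LATET=-\eta^3/8$, while $w_{DID}$ converges in probability to $+\eta^3/8$.
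\end{Remark}

\begin{Remark}
Suppose that the distribution of $(D^\infty_{i,t},Y^\infty_{i,t})$ in a cell is a fixed measurable function of the three confounders and of an i.i.d.\ cell shock independent of all confounders. Then Assumption \ref{as:model} holds for every bounded transformation of this pair. Following \citet{A02}, we can apply Theorem \ref{thm:upper} to the outcomes $D_{i,t}\one\{Y_{i,t}\le y\}$ and $(1-D_{i,t})\one\{Y_{i,t}\le y\}$. This gives the compliers' two potential outcome distribution functions at each $y$, at the same rate.
\end{Remark}

\section{Nonadditive triple DID-IV design with a staggered instrument}\label{sec3}

\subsection{Set up}

Each state $s\in\cS_1$ now has its own adoption date $e(s)\in\cT_1$. We set $e(s)=\infty$ for $s\in\cS_0$. Cohort $e$ consists of the $N_e$ states that adopt at $e$, and we consider only nonempty cohorts. Let $D^e_{i,t}$ be the potential treatment under exposure from date $e$ onward.

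\begin{Assumption}[Staggered design]\label{as:stag}
$Z_{i,t}=A_i\one\{t\ge e(S_i)\}$.
\end{Assumption}

\subsection{The target parameter}

For $t\ge e$, let $\pi_{e,t}=Pr(D^e_{i,t}>D^\infty_{i,t}\mid e(S_i)=e,A_i=1)$.

\begin{Def}
The cohort specific local average treatment effect on the treated is
\[
CLATT_{e,t}=E[Y_{i,t}(1)-Y_{i,t}(0)\mid e(S_i)=e,\ A_i=1,\ D^e_{i,t}>D^\infty_{i,t}].
\]
\end{Def}

\subsection{The identifying assumptions and the minimax rate}

The seven blocks other than $111$ are still unexposed, so we use the same arrays $\hat f^W$. Define
\[
w^*_{e,t}=\left[\frac{\sum_{s:e(s)=e}\sum_{g\in\cG_1}(\bar Y_{sgt}-\hat f^Y_{sgt})}{\sum_{s:e(s)=e}\sum_{g\in\cG_1}(\bar D_{sgt}-\hat f^D_{sgt})}\right].
\]

\begin{Assumption}[First stage under a staggered instrument]\label{as:stagfs}
For each cohort $e\in\cT_1$, $D^e_{i,t}=D^\infty_{i,t}$ if $t<e$. If $t\ge e$, then $D^e_{i,t}\ge D^\infty_{i,t}$ and $\pi_{e,t}>0$.
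\end{Assumption}

\begin{Theorem}\label{thm:stag}
Under Assumptions \ref{as:excl} and \ref{as:model}--\ref{as:stagfs},
\[
\EE\Big[\frac1{N^2}\sum_{e\in\cT_1}\sum_{t\ge e}N_e\,\pi_{e,t}\,\big|w^*_{e,t}-CLATT_{e,t}\big|\Big]\le\frac K{\sqrt N},
\]
where $K$ depends only on $B$ and $\kappa$. No estimator improves on this rate uniformly over these designs.
\end{Theorem}
\begin{proof}
See Appendix.
\end{proof}

The absolute value is inside the sum, so the bound does not rely on errors cancelling across cohorts or periods. It holds even if every cohort is a single state.

\section{Estimation and inference}\label{sec4}

We now construct $\hat f^W$. We treat $D$ and $Y$ separately and drop the superscript $W$.

Our criterion compares weighted averages of cells. For an $N\times N\times N$ array $V$ and $N\times N$ weight matrices $x,y,z$, let
\[
\langle x,y,z;V\rangle=\frac1{N^3}\sum_{s,g,t}x_{sg}y_{st}z_{gt}V_{sgt},\qquad
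\|V\|=\max_{|x|,|y|,|z|\le1}|\langle x,y,z;V\rangle|.
\]
Here $|x|$ is the largest absolute entry of $x$. We write $\one$ for a matrix or array of ones.

\begin{Def}
A \emph{candidate} $\theta$ consists of an integer $\Lambda\ge1$, additive effects $a,b,c$, and $64$ arrays $F^{p,q,r}$ of size $N\times N\times N$, indexed by $p,q,r\in\{00,01,10,11\}$. All entries lie in $[-\Lambda,\Lambda]$. Its fitted array $f$ has the blocks
\[
f^{jkl}_{sgt}=a^{jk}_{sg}+b^{jl}_{st}+c^{kl}_{gt}+F^{jk,jl,kl}_{sgt}.
\]
\end{Def}

The entry $F^{p,q,r}_{sgt}$ is a guess for $\Phi(\alpha^p_{sg},\beta^q_{st},\gamma^r_{gt})$. Eight of the $64$ combinations occur in actual cells. The other combinations allow us to express overlap without referring to the confounders: a weighting of one block should be reproducible by a bounded weighting of any other block. For state-group weights, we measure the failure of this property by
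\begin{align*}
\delta_1(\theta)=\max_{p,p'}\ \max_{|x|\le1}\ \min_{|x'|\le\Lambda}\ \max_{q,r}\ \max_{|y|,|z|\le1}\ \max\Big\{&\big|\langle x,y,z;F^{p,q,r}\rangle-\langle x',y,z;F^{p',q,r}\rangle\big|,\\
&\big|\langle x,y,z;\one\rangle-\langle x',y,z;\one\rangle\big|\Big\}.
\end{align*}
Define $\delta_2$ in the same way by changing $(y,q)$ to $(y',q')$, and $\delta_3$ by changing $(z,r)$ to $(z',r')$. The \emph{imbalance} of $\theta$ is $\delta(\theta)=\max\{\delta_1(\theta),\delta_2(\theta),\delta_3(\theta)\}$.

We let $\hat f$ be the fitted array of a candidate $\hat\theta$ that minimizes
\begin{equation}\label{eq:Q}
Q(\theta)=\Lambda^6\Big(\sum_{jkl\ne111}\|\bar W^{jkl}-f^{jkl}\|+\delta(\theta)+N^{-1/2}\Big).
\end{equation}
The zero candidate with $\Lambda=1$ has $Q\le8$, so only values with $\Lambda^6\le8\sqrt N$ matter. For each of them, $Q$ is continuous on a compact set. A minimizer therefore exists, and we take the lexicographically smallest one, which is measurable. The program uses neither $B$ nor $\kappa$. It is finite dimensional but not convex, and we do not have a polynomial time algorithm for it.

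When $\Phi^D=\Phi^Y=0$, the errors in the numerator and the denominator of $w_{DID}$ have variance at most $8B^2N^{-3}$. A researcher who knows $B$ can protect against interactions and still obtain $w_{DID}$ in this case. Let $w^*_\lambda$ be defined as $w^*$, except that each correction $DDD(\hat f^W)$ is set to zero when its absolute value is at most $\lambda/\sqrt N$.

\begin{Theorem}\label{thm:thresh}
There is $\lambda$, depending only on $B$, such that the following hold under Assumptions \ref{as:design}--\ref{as:overlap}.
\begin{itemize}
\item[(i)] The bound of Theorem \ref{thm:upper} holds for $w^*_\lambda$, with $K+4\lambda$ in place of $K$.
\item[(ii)] If $\Phi^D=\Phi^Y=0$, then $\PP(w^*_\lambda=w_{DID})\ge1-14\exp(-N/2)$.
\end{itemize}
\end{Theorem}
\begin{proof}
See Appendix.
\end{proof}

Given $B$ and $\kappa$, a confidence set of level $1-\rho$ for the LATET is
\[
\Big\{w\in[-1,1]:\ \big|DDD(\bar Y-\hat f^Y)-w\,DDD(\bar D-\hat f^D)\big|\le K/(\rho\sqrt N)\Big\}.
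\]
Its coverage follows from \eqref{eq:errors} in the Appendix and Markov's inequality, however small $\pi$ is. Our constants are large, so the set is conservative.

\begin{Remark}\label{rem:unequal}
If the six sets have different sizes, let $N$ be the smallest. Keep $N$ members of each of $\cS_0,\cG_0,\cT_0$. Partition $\cS_1$ into at most $2|\cS_1|/N$ parts of size at most $N$, and enlarge each part to size $N$ within $\cS_1$. Do the same for $\cG_1$ and $\cT_1$. Compute $\hat f^W$ on each resulting subarray, and use it on the product of the three original parts. Since $\|\cdot\|$ controls sums over product sets, Lemma \ref{lem:fit} bounds the expected absolute error of the average of $\hat f^W$ over all exposed cells by $8K/\sqrt N$. The truncated ratio of the averages of $\bar Y-\hat f^Y$ and $\bar D-\hat f^D$ over these cells thus attains the rate in Theorem \ref{thm:upper}. We claim optimality only for equal sizes.
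\end{Remark}

\section{Conclusion}\label{sec5}

We have replaced the two common acceleration assumptions of triple DID-IV with latent overlap, allowing pair-level confounders to interact in any bounded way. The minimax rate for the LATET is then exactly $N^{-1/2}$. A corrected triple Wald-DID estimand attains it with no smoothness condition and no tuning, and the rate extends to cohort specific effects. We leave open efficient computation, designs with few exposed states or periods, and confounders in $\Phi$ that vary with a single index.

\appendix
\section*{Appendix}

We begin with four lemmas. In the lemmas, $K$ denotes a constant that depends only on $(B,\kappa)$ and may change from line to line.

\begin{Lemma}\label{lem:two}
There is an absolute constant $K_0$ such that any two candidates $\theta,\theta'$, with fitted arrays $f,f'$ and $L=\max\{\Lambda,\Lambda'\}$, satisfy
\[
\|(f-f')^{111}\|\le K_0L^6\Big(\sum_{jkl\ne111}\|(f-f')^{jkl}\|+\delta(\theta)+\delta(\theta')\Big).
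\]
\end{Lemma}

\begin{proof}
Take any matrix $x$ attached to block $p$, and any block $p'$. By the definition of $\delta_1$ and rescaling, there is $x'$ with $|x'|\le L|x|$ such that both differences in that definition are at most $\delta(\theta)|x||y||z|$, for all $q,r,y,z$. We call $x'$ a $\theta$-match of $x$ in block $p'$. Matches of $y$ and $z$, and $\theta'$-matches, are defined in the same way.

Fix $x^{11},y^{11},z^{11}$ with entries in $[-1,1]$. We choose nine more matrices. In the display below, a superscript is a block, and an arrow points from a matrix to its match:
\begin{gather*}
x^{11}\xrightarrow{\theta'}x^{10},\qquad x^{11}\xrightarrow{\theta'}x^{01},\qquad x^{11}\xrightarrow{\theta'}x^{00},\\
y^{10}\xleftarrow{\ \theta\ }y^{11}\xrightarrow{\theta'}y^{01}\xrightarrow{\ \theta\ }y^{00},\\
z^{11}\xrightarrow{\ \theta\ }z^{10}\xrightarrow{\theta'}z^{00}\xrightarrow{\ \theta\ }z^{01}.
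\end{gather*}
Each row is a tree rooted at block $11$, so the choices can be made in turn. They satisfy $|x^p|\le L$, $|y^q|\le L^2$ and $|z^r|\le L^3$. The matrix at the tail of an arrow satisfies the same bound with one power of $L$ fewer.

Put $\bar\delta=\delta(\theta)+\delta(\theta')$. A \emph{move} replaces a matrix and its block label by those at the other end of an arrow. A move along a $\theta$-arrow changes $\langle x^p,y^q,z^r;F^{p,q,r}\rangle$ by at most $L^5\bar\delta$. The same is true for $\theta'$-arrows and $F'$. A move along any arrow changes $\langle x^p,y^q,z^r;\one\rangle$ by at most $L^5\bar\delta$.

Consider the weighted triple difference
\[
T(V)=\sum_{j,k,l}(-1)^{3-j-k-l}\langle x^{jk},y^{jl},z^{kl};V^{jkl}\rangle .
\]
We bound $T(f)$ and $T(f')$ by pairing terms of opposite sign.

\emph{The part $F$ of $f$.} Pair block $jk1$ with block $jk0$. The two terms share $x^{jk}$. For both $j$, a $\theta$-arrow joins $y^{j1}$ and $y^{j0}$. For both $k$, a $\theta$-arrow joins $z^{k1}$ and $z^{k0}$. Two moves turn one term into the other, so the four pairs contribute at most $8L^5\bar\delta$.

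\emph{The part $F'$ of $f'$.} Any two $x$ matrices are joined by at most two $\theta'$-arrows. Pair block $1k1$ with block $0k1$. These terms share $z^{k1}$, and a $\theta'$-arrow joins $y^{11}$ and $y^{01}$. Pair block $j10$ with block $j00$. These terms share $y^{j0}$, and a $\theta'$-arrow joins $z^{10}$ and $z^{00}$. Each pair needs at most three moves, so the contribution is at most $12L^5\bar\delta$.

\emph{The additive parts.} Let $\circ$ denote the entrywise product. Up to sign, the matrix $a^{jk}$ contributes
\[
\langle a^{jk}\circ x^{jk},y^{j1},z^{k1};\one\rangle-\langle a^{jk}\circ x^{jk},y^{j0},z^{k0};\one\rangle .
\]
For the array $\one$, arrows of both kinds may be used, and any two matrices in a row are at most three arrows apart. Since $|a^{jk}|\le L$, this difference is at most $6L^6\bar\delta$ in absolute value. The same argument applies to each block of $b$ and $c$, absorbed into $y$ and $z$ respectively, and to $a',b',c'$. There are $24$ such blocks in all.

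Hence $|T(f-f')|\le164L^6\bar\delta$. Each term of $T(f-f')$ with $jkl\ne111$ is at most $L^6\|(f-f')^{jkl}\|$ in absolute value. We solve for the remaining term and maximize over $x^{11},y^{11},z^{11}$.
\end{proof}

\begin{Lemma}\label{lem:ulln}
Let $X_1,\dots,X_n$ be independent. Let $\cL$ be the convex hull of $M$ families $\ell=(\ell_1,\dots,\ell_n)$ of measurable functions that satisfy $|\ell_i|\le H_i$. Then
\[
\EE\sup_{\ell\in\cL}\Big|\sum_i\big(|\ell_i(X_i)|-\EE|\ell_i(X_i)|\big)\Big|^2\le32(1+\log 2M)\sum_i\EE H_i(X_i)^2 .
\]
\end{Lemma}

\begin{proof}
Let $\zeta_i$ be independent fair signs. Symmetrization bounds the left side by $4\,\EE\sup_\ell|\sum_i\zeta_i|\ell_i(X_i)||^2$. The contraction principle \citep[Theorem 4.12]{LT91} gives
\[
\EE\sup_{u\in U}\Big|\sum_i\zeta_i|u_i|\Big|^2\le4\,\EE\sup_{u\in U}\Big|\sum_i\zeta_iu_i\Big|^2
\]
for any bounded $U\subset\mathbb R^n$. The left side of the lemma is thus at most $16\,\EE\sup_\ell|\sum_i\zeta_i\ell_i(X_i)|^2$. This supremum is attained at one of the $M$ generators. Condition on the $X_i$ and put $v=\sum_iH_i(X_i)^2$. By Hoeffding's inequality, the squared supremum exceeds $u$ with probability at most $\min\{1,2M\exp(-u/(2v))\}$. Integrating over $u$ gives $2v(1+\log2M)$.
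\end{proof}

Define the true candidate $\theta_0$ by $\Lambda_0=\lceil\max\{B,\kappa^4\}\rceil$, the additive effects in \eqref{eq:model}, and $F^{p,q,r}_{sgt}=\Phi(\alpha^p_{sg},\beta^q_{st},\gamma^r_{gt})$. Its fitted array is $f_0=\bar W^\infty-\varepsilon$.

\begin{Lemma}\label{lem:true}
Under Assumptions \ref{as:model} and \ref{as:overlap}, $\EE\,\delta(\theta_0)^2\le K/N$, and $\EE\|\varepsilon^{jkl}\|^2\le K/N$ for every block.
\end{Lemma}

\begin{proof}
For the first claim, by symmetry it suffices to treat $\delta_1$ and one pair $(p,p')$. If $p=p'$, we take $x'=x$. Let $p\ne p'$, and condition on all the $\beta$ and $\gamma$.

\emph{Step 1: duality.} Let $\cL$ be the convex hull of the families $\ell=(\ell_{sg})$ of the form
\[
\ell_{sg}(\cdot)=u_sv_g\,\Phi(\cdot,\beta^q_{st},\gamma^r_{gt})\qquad\text{or}\qquad\ell_{sg}(\cdot)=u_sv_g,
\]
where $u,v\in\{-1,1\}^N$ and $q,r,t$ are arbitrary. There are at most $(16N+1)4^N$ generators. They are bounded by $B$, and $\cL=-\cL$.

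If $|y|,|z|\le1$, the families $N^{-1}\sum_ty_{st}z_{gt}\Phi(\cdot,\beta^q_{st},\gamma^r_{gt})$ and $N^{-1}\sum_ty_{st}z_{gt}$ belong to $\cL$. The part of $\delta_1(\theta_0)$ that corresponds to $(p,p')$ is therefore at most
\begin{align}
&\max_{|x|\le1}\min_{|x'|\le\Lambda_0}\max_{\ell\in\cL}\frac1{N^2}\sum_{s,g}\big(x_{sg}\ell_{sg}(\alpha^p_{sg})-x'_{sg}\ell_{sg}(\alpha^{p'}_{sg})\big)\notag\\
&\qquad=\max_{\ell\in\cL}\frac1{N^2}\sum_{s,g}\big(|\ell_{sg}(\alpha^p_{sg})|-\Lambda_0|\ell_{sg}(\alpha^{p'}_{sg})|\big).\label{eq:dual}
\end{align}
The equality uses von Neumann's minimax theorem to exchange $x'$ and $\ell$.

\emph{Step 2: comparison with independent variables.} Order the $2N^2$ entries of $\alpha^p$ and $\alpha^{p'}$. Given its predecessors, each entry has a density $h\in[1/\kappa,\kappa]$ with respect to $\nu_\alpha$, because $h$ is an average of the densities in Assumption \ref{as:overlap}. We may therefore generate the entries in turn by rejection sampling.

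Each entry $\alpha$ receives its own independent variables $\xi_1,\xi_2,\ldots\sim\nu_\alpha$ and $U_1,U_2,\ldots$ uniform on $[0,\kappa]$. It equals the first $\xi_m$ with $U_m\le h(\xi_m)$. Let $\tau$ be the first $m$ with $U_m\le1/\kappa$. Acceptance occurs no later than $\tau$, so
\[
\one\{\tau=1\}|\ell_{sg}(\xi_1)|\le|\ell_{sg}(\alpha)|\le\sum_{m\ge1}\one\{\tau\ge m\}|\ell_{sg}(\xi_m)| .
\]
The two outer expressions do not involve $h$, so they are independent across entries. Moreover, $\tau$ is independent of the $\xi_m$ and is geometric with success probability $\kappa^{-2}$.

\emph{Step 3: uniform bounds.} Put $J(\ell)=\sum_{s,g}\int|\ell_{sg}|\,d\nu_\alpha$. Apply Lemma \ref{lem:ulln} to the $m$th term of the upper bound in block $p$, and to the lower bound in block $p'$. Call the resulting suprema $R_m$ and $R_0$. For all $\ell\in\cL$,
\[
\sum_{s,g}|\ell_{sg}(\alpha^p_{sg})|\le\kappa^2J(\ell)+\sum_{m\ge1}R_m,\qquad
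\sum_{s,g}|\ell_{sg}(\alpha^{p'}_{sg})|\ge\kappa^{-2}J(\ell)-R_0,
\]
where $\EE R_m^2\le KN^3(1-\kappa^{-2})^{m-1}$ for $m\ge1$ and $\EE R_0^2\le KN^3$. Since $\Lambda_0\ge\kappa^4$, expression \eqref{eq:dual} is at most $N^{-2}(\Lambda_0R_0+\sum_{m\ge1}R_m)$. Minkowski's inequality gives the first claim.

For the second claim, condition on the confounders. Maximizing over $x$ gives
\[
\|\varepsilon^{jkl}\|=\max_{|y|,|z|\le1}\frac1{N^2}\sum_{s,g}\Big|\frac1N\sum_ty_{st}z_{gt}\varepsilon^{jkl}_{sgt}\Big| .
\]
For fixed $y$ and $z$, each absolute value has mean at most $B/\sqrt N$, by the covariance bound. The inner averages lie in the convex hull of the $N4^N$ families $(u_sv_g\varepsilon^{jkl}_{sgt})_{s,g}$. By Lemma \ref{lem:ulln}, the largest deviation of the displayed average from its mean has second moment at most $KN^3/N^4$.
\end{proof}

\begin{Lemma}\label{lem:fit}
Suppose that Assumptions \ref{as:model} and \ref{as:overlap} hold and that $\bar W=\bar W^\infty$ outside block $111$. Then
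\[
\EE\sum_{j,k,l}\|(\hat f-\bar W^\infty)^{jkl}\|\le K/\sqrt N .
\]
\end{Lemma}

\begin{proof}
Let $\theta$ be any candidate, with fitted array $f$. Since $Q(\hat\theta)\le Q(\theta)$, definition \eqref{eq:Q} gives $1\le\max\{\hat\Lambda,\Lambda\}^6\le\sqrt N\,Q(\theta)$. With the triangle inequality, it also gives
\[
\sum_{jkl\ne111}\|(\hat f-f)^{jkl}\|+\delta(\hat\theta)+\delta(\theta)\le2Q(\theta).
\]
Lemma \ref{lem:two} now yields
\begin{equation}\label{eq:oracle}
\sum_{j,k,l}\|(\hat f-f)^{jkl}\|\le2(K_0+1)\sqrt N\,Q(\theta)^2 .
\end{equation}
Take $\theta=\theta_0$. Outside block $111$ we have $\bar W-f_0=\varepsilon$, so $\EE\,Q(\theta_0)^2\le K/N$ by Lemma \ref{lem:true}. The same lemma bounds all eight blocks of $\bar W^\infty-f_0=\varepsilon$, and the claim follows.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:upper}}]
By Assumptions \ref{as:design}, \ref{as:excl} and \ref{as:antic}, $\bar W=\bar W^\infty$ outside block $111$. Inside that block, Assumption \ref{as:mono} gives
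\[
D_{i,t}-D^\infty_{i,t}=\one\{CM_t\},\qquad Y_{i,t}-Y^\infty_{i,t}=(Y_{i,t}(1)-Y_{i,t}(0))\one\{CM_t\}.
\]
Put $r_W=DDD(\bar W-\hat f^W)$ and $u_W=DDD(\bar W^\infty-\hat f^W)$. Then $r_D=\pi+u_D$ and $r_Y=\pi\,LATET+u_Y$. The absolute mean of a block is at most its norm. By Lemma \ref{lem:fit}, we can thus fix $K$ so that
\begin{equation}\label{eq:errors}
2\,\EE(|u_Y|+|u_D|)\le K/\sqrt N .
\end{equation}
The point $w^*=[r_Y/r_D]$ minimizes $|r_Y-wr_D|$ over $[-1,1]$, and this interval contains the LATET. Hence
\begin{align}
\pi|w^*-LATET|&\le|r_Y-w^*r_D|+|u_Y|+|u_D|\notag\\
&\le|r_Y-LATET\cdot r_D|+|u_Y|+|u_D|\le2(|u_Y|+|u_D|).\label{eq:ratio}
\end{align}
The theorem follows from \eqref{eq:errors} and \eqref{eq:ratio}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:lower}}]
\emph{Step 1: two models.} Put $\eta=1-1/\kappa$ and $\Delta=(200N)^{-1/2}$. Let $\sigma$ be a fair sign that selects the model. Call the members of $\cS_0$, $\cG_0$ and $\cT_0$ controls, and call a pair \emph{free} if it contains a control. The confounders are independent signs, independent of $\sigma$. They have mean zero on free pairs and mean $\eta$ on the other pairs. Their densities relative to a fair sign lie in $[1-\eta,1+\eta]\subset[1/\kappa,\kappa]$.

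For a cell $\omega=(s,g,t)$, let $V_\omega=\sigma\alpha_{sg}\beta_{st}\gamma_{gt}$. Independently across cells, let $X_\omega=V_\omega$ with probability $(1+\Delta)/2$, and $X_\omega=-V_\omega$ otherwise. Every unit in the cell has
\[
D^\infty_{i,t}=0,\quad D^*_{i,t}=\one\{t\in\cT_1\},\quad Y_{i,t}(0)=\tfrac12+\tfrac14X_\omega,\quad Y_{i,t}(1)=\tfrac12 .
\]
For each value of $\sigma$, all the assumptions hold with $\pi=1$ and $\Phi^Y(\alpha,\beta,\gamma)=\sigma\Delta\alpha\beta\gamma/4$. The data are equivalent to the vector $X$ of the $X_\omega$ in unexposed cells.

The LATET is the average of $-X_\omega/4$ over block $111$. Given $\sigma$, its mean is $-\sigma d$, where $d=\Delta\eta^3/4$. Cells that share no pair are independent given $\sigma$, and each cell of the block shares a pair with at most $3N$ cells of the block. Therefore
\begin{equation}\label{eq:latet}
\EE|LATET+\sigma d|\le1/N .
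\end{equation}

\emph{Step 2: reduction to erasures.} Let $I$ denote mutual information. We use the strong data processing inequality for the binary symmetric channel \citep{AG76,PW20}.

\begin{Fact}
Let $V$ be a random sign. Let $X'$ equal $V$ with probability $(1+\Delta)/2$ and $-V$ otherwise, where the flip is independent of $(\sigma,V)$. Then $I(\sigma;X')\le\Delta^2I(\sigma;V)$.
\end{Fact}

Independently across unexposed cells, let $\tilde X_\omega$ reveal $V_\omega$ with probability $\Delta^2$ and be blank otherwise. We replace $X_\omega$ by $\tilde X_\omega$ one cell at a time. Let $O$ be the current observations in the other cells. The Fact, applied conditionally on $O$, gives
\[
I(\sigma;O,X_\omega)\le I(\sigma;O)+\Delta^2I(\sigma;V_\omega\mid O)=I(\sigma;O,\tilde X_\omega).
\]
Hence $I(\sigma;X)\le I(\sigma;\tilde X)$.

Call a set of unexposed cells \emph{closed} if every free pair lies in an even number of its cells. Suppose that the revealed set contains no closed subset of odd size. Then the linear system over $\mathbb F_2$ that asks the free pairs of each revealed cell to sum to one is solvable. Flip $\sigma$, and flip the confounders of the free pairs at which a solution equals one. This preserves the joint law and every revealed $V_\omega$. Given such a revealed set, $\sigma$ is therefore independent of $\tilde X$. It follows that
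\begin{equation}\label{eq:info}
I(\sigma;X)\le(\log2)\,\PP(\text{the revealed set contains a closed set of odd size}).
\end{equation}

\emph{Step 3: counting.} A smallest odd closed subset of the revealed set has no nonempty proper closed subset. Otherwise that subset or its complement would be odd, closed and smaller. We count the odd closed sets $\Omega$ with this property and with $m$ cells.

List the cells of $\Omega$ as follows. Start from any of its cells, and let $o$ be the first control in that cell. While fewer than $m$ cells are listed, the list is not closed, so some free pair is covered an odd number of times. Take the first such pair, in a fixed order that puts the pairs containing $o$ first. Since $\Omega$ is closed, it has an unlisted cell that contains this pair. Append that cell, which is specified by its third member. Call the step \emph{old} if this member occurs in an earlier cell of the list.

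We claim that at least two steps are old. First, consider the last step. Every member of an unexposed cell lies in a free pair of that cell. If the last step were not old, such a pair would be covered exactly once by $\Omega$, which is impossible.

Second, let $n$ be the first positive length of the list at which all pairs containing $o$ are evenly covered. These pairs are free, so $2\le n\le m$. By our ordering, the first $n$ cells all contain $o$. The step that adds the $n$th cell is old, since otherwise the pair formed by $o$ and the new member would be covered once. Moreover, $n$ is even. Indeed, if $o$ is a state, each of the $n$ cells contains exactly one state-group pair $(o,g)$, and each such pair is evenly covered; the other cases are the same. As $m$ is odd, $n<m$. This proves the claim, and shows that $m\ge3$.

There are at most $(2N)^3$ first cells and at most $m^2$ positions for two old steps. Each of these two steps has at most $m$ choices, and each of the other $m-3$ steps has at most $2N$. The number of sets $\Omega$ is thus at most $m^4(2N)^m$. Each is revealed with probability $\Delta^{2m}$, so \eqref{eq:info} gives
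\[
I(\sigma;X)\le\sum_{m\ge3}m^4\,100^{-m}<0.001 .
\]

\emph{Step 4: the risk.} By Pinsker's inequality, the total variation distance between the two laws of $X$ is at most $\sqrt{2I(\sigma;X)}<0.05$. Since $|w+d|+|w-d|\ge2d$ for every $w$, any estimator satisfies $\EE|\tilde w+\sigma d|\ge0.95\,d$. With \eqref{eq:latet}, the average risk over the two models is at least
\[
\frac{\eta^3}{60\sqrt N}-\frac1N .
\]
It remains to cover small $N$. Fix one exposed cell, and condition on everything except its $X_\omega$. This variable is unobserved and takes each value with probability at least $0.4$. The two values change the LATET by $1/(2N^3)$, so the risk is also at least $1/(5N^3)$. The two bounds together give the theorem.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:stag}}]
Again $\bar W=\bar W^\infty$ outside block $111$, so Lemma \ref{lem:fit} applies. Let $u^W_{e,t}$ be the average of $\bar W^\infty_{sgt}-\hat f^W_{sgt}$ over the states of cohort $e$ and over $g\in\cG_1$. After division by $N_eN$, the denominator of $w^*_{e,t}$ is $\pi_{e,t}+u^D_{e,t}$ and its numerator is $\pi_{e,t}CLATT_{e,t}+u^Y_{e,t}$. As in \eqref{eq:ratio},
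\[
\pi_{e,t}|w^*_{e,t}-CLATT_{e,t}|\le2(|u^Y_{e,t}|+|u^D_{e,t}|).
\]
Let $y_{st}$ be the sign of $u^W_{e(s),t}$ if $t\ge e(s)$, and zero otherwise. Then
\[
\frac1{N^2}\sum_e\sum_{t\ge e}N_e|u^W_{e,t}|=\langle\one,y,\one;(\bar W^\infty-\hat f^W)^{111}\rangle\le\|(\bar W^\infty-\hat f^W)^{111}\| ,
\]
and Lemma \ref{lem:fit} gives the upper bound.

The two models of Theorem \ref{thm:lower} have a single cohort and $\pi_{e,t}=1$. There, the average of any period specific estimates is an estimator of the LATET, with error no larger than the loss in Theorem \ref{thm:stag}. The lower bound therefore carries over.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:thresh}}]
(i) Thresholding changes each $u_W$ by at most $\lambda/\sqrt N$. The claim follows from \eqref{eq:errors} and \eqref{eq:ratio}.

(ii) Fix $W$. Let $\theta$ have $\Lambda=\lceil B\rceil$, the true additive effects and $F=0$. Then $\delta(\theta)=0$, $DDD(f)=0$, and $\bar W-f=\varepsilon$ outside block $111$.

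Condition on the confounders. The proof of Lemma \ref{lem:true} gives $\EE\|\varepsilon^{jkl}\|\le K_B/\sqrt N$, where $K_B$ depends only on $B$. Changing one of the $N^2$ independent error vectors in a block changes its norm by at most $2B/N^2$. By McDiarmid's inequality, the norm exceeds $(K_B+B)/\sqrt N$ with probability at most $\exp(-N/2)$.

Hence, with probability at least $1-7\exp(-N/2)$, we have $Q(\theta)\le K'_B/\sqrt N$, where $K'_B=\lceil B\rceil^6(7K_B+7B+1)$. On this event, \eqref{eq:oracle} gives
\[
|DDD(\hat f)|=|DDD(\hat f-f)|\le\lambda/\sqrt N,\qquad\lambda=2(K_0+1)(K'_B)^2 .
\]
When this holds for both $D$ and $Y$, both corrections are set to zero and $w^*_\lambda=w_{DID}$.
\end{proof}

\begin{thebibliography}{99}
\bibitem[Abadie(2002)]{A02} Abadie, A. (2002). Bootstrap tests for distributional treatment effects in instrumental variable models. \emph{Journal of the American Statistical Association} 97, 284--292.
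\bibitem[Ahlswede and G\'acs(1976)]{AG76} Ahlswede, R. and P. G\'acs (1976). Spreading of sets in product spaces and hypercontraction of the Markov operator. \emph{Annals of Probability} 4, 925--939.
\bibitem[Akbari and Kiyavash(2024)]{AK24} Akbari, S. and N. Kiyavash (2024). Non-linear triple changes estimator for targeted policies. arXiv:2402.12583.
\bibitem[Arkhangelsky et al.(2021)]{SDID} Arkhangelsky, D., S. Athey, D. Hirshberg, G. Imbens and S. Wager (2021). Synthetic difference-in-differences. \emph{American Economic Review} 111, 4088--4118.
\bibitem[Athey and Imbens(2025)]{AI25} Athey, S. and G. Imbens (2025). Identification of average treatment effects in nonparametric panel models. arXiv:2503.19873.
\bibitem[Babai et al.(1992)]{BNS92} Babai, L., N. Nisan and M. Szegedy (1992). Multiparty protocols, pseudorandom generators for logspace, and time-space trade-offs. \emph{Journal of Computer and System Sciences} 45, 204--232.
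\bibitem[Chen et al.(2025)]{CSX25} Chen, X., P. Sant'Anna and H. Xie (2025). Efficient difference-in-differences and event study estimators. Working paper.
\bibitem[de Chaisemartin(2010)]{dC10} de Chaisemartin, C. (2010). A note on instrumented difference in differences. Working paper.
\bibitem[Deaner et al.(2025)]{DHZ25} Deaner, B., C.-W. Hsiang and A. Zeleneev (2025). Inferring treatment effects in large panels by uncovering latent similarities. Working paper.
\bibitem[Desch\^enes et al.(2017)]{DGS17} Desch\^enes, O., M. Greenstone and J. Shapiro (2017). Defensive investments and the demand for air quality: Evidence from the NOx budget program. \emph{American Economic Review} 107, 2958--2989.
\bibitem[Freeman(2022)]{F22} Freeman, H. (2022). Linear multidimensional regression with interactive fixed-effects. arXiv:2209.11691.
\bibitem[Frieze and Kannan(1999)]{FK99} Frieze, A. and R. Kannan (1999). Quick approximation to matrices and applications. \emph{Combinatorica} 19, 175--220.
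\bibitem[Gowers(2010)]{G10} Gowers, W. T. (2010). Decompositions, approximate structure, transference, and the Hahn--Banach theorem. \emph{Bulletin of the London Mathematical Society} 42, 573--606.
\bibitem[Hsieh(2026)]{H26} Hsieh, M. H. (2026). Stacked triple differences. arXiv:2604.22982.
\bibitem[Hudson et al.(2017)]{HHL17} Hudson, S., P. Hull and J. Liebersohn (2017). Interpreting instrumented difference-in-differences. Metrics note.
\bibitem[Ishimaru(2026)]{I26} Ishimaru, S. (2026). Estimating treatment effects in panel data without parallel trends. arXiv:2601.08281.
\bibitem[Kallenberg(2005)]{K05} Kallenberg, O. (2005). \emph{Probabilistic Symmetries and Invariance Principles}. Springer.
\bibitem[Ledoux and Talagrand(1991)]{LT91} Ledoux, M. and M. Talagrand (1991). \emph{Probability in Banach Spaces}. Springer.
\bibitem[Miyaji(2024)]{M24} Miyaji, S. (2024). Instrumented difference-in-differences with heterogeneous treatment effects. arXiv:2405.12083.
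\bibitem[Miyaji(2025)]{M25} Miyaji, S. (2025). Triple instrumented difference-in-differences. arXiv:2501.14405.
\bibitem[Olden and M{\o}en(2022)]{OM22} Olden, A. and J. M{\o}en (2022). The triple difference estimator. \emph{Econometrics Journal} 25, 531--553.
\bibitem[Ortiz-Villavicencio and Sant'Anna(2025)]{OS25} Ortiz-Villavicencio, M. and P. Sant'Anna (2025). Better understanding triple differences estimators. Working paper.
\bibitem[Polyanskiy and Wu(2020)]{PW20} Polyanskiy, Y. and Y. Wu (2020). Application of the information-percolation method to reconstruction problems on graphs. \emph{Mathematical Statistics and Learning} 2, 1--24.
\bibitem[Raaschou-Pedersen(2026)]{RP26} Raaschou-Pedersen, J. S. (2026). Doubly robust instrumented difference-in-differences. arXiv:2605.03699.
\bibitem[Reingold et al.(2008)]{RTTV08} Reingold, O., L. Trevisan, M. Tulsiani and S. Vadhan (2008). Dense subsets of pseudorandom sets. \emph{Proceedings of FOCS 2008}, 76--85.
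\bibitem[Rudelson and Vershynin(2007)]{RV07} Rudelson, M. and R. Vershynin (2007). Sampling from large matrices: An approach through geometric functional analysis. \emph{Journal of the ACM} 54, article 21.
\end{thebibliography}

\end{document}
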